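# Assortment Planning with Sponsored Products under Several Totally Unimodular Packing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that displays sponsored products must also obey business rules on its organic products. Under the multinomial logit model, linear programming handles either position effects or one totally unimodular system of rules. In general it cannot combine the two, or combine two such systems. We study sponsored assortment planning with arbitrary position effects and $p$ blocks of packing rules. Each block has a totally unimodular, or merely balanced, 0/1 matrix, and all capacities are integers at least $B$. We give a deterministic polynomial-time algorithm whose guarantee is independent of the numbers of products, positions and rules. Its ratio is $2^{-p}/\mathrm{poly}(p)$ for $B=1$, and $p^{-1/\lfloor B/2\rfloor}/\mathrm{polylog}(p)$ for $B\ge2$. It also achieves $1-O(\sqrt{\log(2pB)/B})$. For fixed $B$, with $p$ part of the input, neither the base $2$ nor the exponent $1/\lfloor B/2\rfloor$ can be improved unless P = NP. The proof rests on a new structure theorem for balanced matrices.

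## 1. Introduction

An online retailer fills a page with sponsored products, which it has promised to display, and organic products, which it may choose. That choice is rarely free. The retailer may cap the number of products in each category, limit how many fall in any price window, and keep certain private labels away from certain national brands. Each of these three families of rules has a totally unimodular matrix. Together they generally do not.

Tang et al. (2024) introduced a model of sponsored assortment planning under the multinomial logit (MNL) model, with weights that depend arbitrarily on product and position. They solved the basic problem exactly. For a downward-closed constraint on organic products they gave a reduction to submodular maximization, with ratios near $1/4$ for a knapsack and $1/3$ for a partition matroid. Their exact algorithm uses the linear program of Davis et al. (2013), developed further by Sumida et al. (2021). This method needs the *entire* constraint matrix to be totally unimodular. Assigning products to positions already contributes one such system, and adding a second can destroy integrality. We therefore ask:

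*How much revenue can be guaranteed when sponsored placements, position effects and several individually tractable families of rules are all present?*

We call each family a *block*. A rule says that at most $b_H$ products from a set $H$ may be displayed. Suppose there are $p$ blocks, each totally unimodular or more generally balanced, and every capacity $b_H$ is an integer at least $B$. We prove the following.

| Capacities | Ratio achieved (Theorem 2) | Ratio that is NP-hard (Theorem 3) |
|---|---|---|
| $B=1$ | $\Omega\big(2^{-p}/(p\log^8 2p)\big)$ | $\Omega(2^{-(1-\epsilon)p})$ |
| $B\ge2$ | $\Omega\big((p\log^8 2p)^{-1/\lfloor B/2\rfloor}\big)$ | $\Omega(p^{-(1-\epsilon)/\lfloor B/2\rfloor})$ |

In the last column, $B$ and $\epsilon>0$ are fixed and $p$ is part of the input. We also achieve the ratio $1-O(\sqrt{\log(2pB)/B})$.

Thus any fixed number of blocks admits a constant ratio. Raising the smallest capacity from one to two changes the dependence on $p$ from exponential to polynomial. Once capacities are large compared with $\log 2p$, almost no revenue is lost, however many rules each block contains. The hidden constants are absolute but large.

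The closest earlier work concerns packing integer programs. Randomized rounding has guarantees that deteriorate with the number of rules (Raghavan and Thompson 1987), or with the number of rules containing a product (Bansal et al. 2012). Both numbers are unbounded within a single block. Size-independent guarantees are known for particular structures, including unions of intervals (Bar-Yehuda et al. 2006), combinations of matroids and flows on paths and trees (Chekuri et al. 2014), and certain geometric systems (Ene et al. 2011). We know of no earlier size-independent guarantee for two arbitrary totally unimodular blocks, even with a linear objective.

Our main tool is Theorem 1. If the rules of a balanced block have size at most $d$, then each product can be given a list of $O(d^8)$ rules with the following property. Any nonempty subset of a rule is covered by two rules taken from the lists of its own elements. A product therefore needs to watch only its own list during rounding. The use of two covering rules explains both the base $2$ and the exponent $1/\lfloor B/2\rfloor$.

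The proof of Theorem 1 uses the coordinate replacement argument of van den Berg and Kesten (1985) and a theorem of Chvátal and Lovász (1974). Our algorithm borrows repeated halving from quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012), and alternating paths from dependent rounding (Gandhi et al. 2006). Smirnov and Vershynin (2026) use a related iterated thinning in discrepancy theory.

## 2. Preliminaries and Problem Statement

We follow the model of Tang et al. (2024). Let $\mathcal S$ and $\mathcal O$ be the sets of sponsored and organic products. Product $i$ has revenue $r_i\ge0$. All data are rational.

### 2.1. Choice model

Product $i$ has weight $w(i,t)\ge0$ in position $t$, and the no-purchase option has weight $w_0>0$. We regard a sequence $\pi$ as a matching of products to positions. Its expected revenue is
$$
f(\pi)=\frac{\sum_{(i,t)\in\pi}r_i\,w(i,t)}{w_0+\sum_{(i,t)\in\pi}w(i,t)}.
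$$

### 2.2. Feasible sequence

The $k$ positions are divided into organic positions $\mathcal P$ and reserved positions $\mathcal R$. Each $i\in\mathcal S$ must occupy a position in a given set $\mathcal R_i\subseteq\mathcal R$, and we assume that such a placement exists. Organic products use positions in $\mathcal P$, some of which may stay empty.

A *rule* is a set $H\subseteq\mathcal O$ with an integer capacity $b_H\ge B$, where $B\ge1$ is an integer. The rules are listed explicitly and are grouped into blocks $\mathcal H_1,\dots,\mathcal H_p$. They define the downward-closed family
$$
\mathcal I=\{A\subseteq\mathcal O:\ |A\cap H|\le b_H\text{ for every rule }H\}.
$$

We assume that every block is balanced. A family $\mathcal H$ of subsets of $V$ is *balanced* if every $Y\subseteq V$ has a two-coloring in which both colors appear in each set $H\cap Y$, $H\in\mathcal H$, of size at least two. This is equivalent to balancedness of the incidence matrix (Berge 1972).

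Every totally unimodular 0/1 matrix is balanced. Indeed, a matrix is totally unimodular exactly when every set of columns can be signed so that all row sums lie in $\{-1,0,1\}$ (Ghouila-Houri 1962).

We call $H\cap Y$ the *trace* of $H$ on $Y$. Balancedness is preserved by taking subfamilies and traces. It is also preserved by replacing elements with copies. To color a set of copies, give both colors to each element that has at least two copies in the set, and color the remaining elements by the definition.

A balanced family cannot have all three pairs of a triple as traces, because a triangle is not two-colorable. By the Sauer–Shelah lemma, the number of traces on a set of size $m\ge1$ is therefore at most
$$
1+m+\binom m2\le 2m^2. \tag{1}
$$

### 2.3. Problem formulation

> **P.0** Maximize $f(\pi)$, subject to placing every $i\in\mathcal S$ in $\mathcal R_i$ and displaying a set of organic products that belongs to $\mathcal I$.

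Let $\mathcal X$ be the polytope of vectors $x\ge0$, indexed by $\mathcal O\times\mathcal P$, that satisfy
$$
\sum_t x_{it}\le1\quad\forall i,\qquad
\sum_i x_{it}\le1\quad\forall t,\qquad
\sum_{i\in H}\sum_t x_{it}\le b_H\quad\forall H.
$$
Its integer points are the feasible organic placements. For $z\ge1$, write
$$
\gamma(z)=\sqrt{\ln(2pz)/z}.
$$
This function is decreasing for $z\ge2$. Since $\gamma(2^\ell z)\le\sqrt{(\ell+1)/2^\ell}\,\gamma(z)$, we have
$$
\sum_{\ell\ge1}\gamma(2^\ell z)=O(\gamma(z)). \tag{2}
$$

## 3. Structure of a Balanced Block

Throughout this section, $\mathcal H$ is a balanced family on a finite set $V$, and its members have size at most $d$, where $d\ge1$.

Quadratically many pairs can lie in members of $\mathcal H$, as the edges of a complete bipartite graph show. Our first lemma says that triples are always controlled by a sparse graph.

**Lemma 1.** *There is a directed graph on $V$ with maximum out-degree $O(d^2)$ such that any three distinct elements of a member of $\mathcal H$ span an arc. It can be computed in polynomial time.*

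*Proof:* Let $\theta=1/(8d)$. Call a subset of $V$ $\theta$-random if it contains each element independently with probability $\theta$. Draw a $\theta$-random set $Y$ and color it as in the definition of balancedness. Exchange the two colors with probability $1/2$, and call the resulting classes $Y^+$ and $Y^-$. Then $\Pr[u\in Y^+]=\theta/2$ for every $u$.

By Lemma 6 (in the appendix), we can couple these sets with *independent* $\theta$-random sets $X$ and $X'$ so that $Y^+\subseteq X$ and $Y^-\subseteq X'$. Define
$$
\alpha_u(X)=\Pr[u\in Y^+\mid X],\qquad
g_u(A)=\alpha_u(A\cup\{u\})\quad\text{for }A\subseteq V\setminus\{u\}.
$$
Since $\alpha_u(X)=0$ when $u\notin X$, we have $\theta\,\mathbb E g_u=\theta/2$, where $g_u$ is evaluated at a $\theta$-random set. So $g_u$ takes values in $[0,1]$ and has mean $1/2$.

Let $T\subseteq H\in\mathcal H$ with $|T|=3$. If $X'\cap H=\emptyset$, then $H\cap Y$ is monochromatic and has at most one element. Hence
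$$
|T\cap Y^+|\le1+2\cdot\mathbf 1[X'\cap H\ne\emptyset].
$$
Condition on $X$. Because $X'$ is independent of $X$,
$$
\sum_{u\in T}\alpha_u(X)\le1+2\theta d=\frac54
$$
for every value of $X$. Average this inequality over the event $T\subseteq X$. We can then label $T=\{u,a,a'\}$ so that
$$
\mathbb E\big[g_u(X\setminus\{u\})\ \big|\ a,a'\in X\big]\le\frac5{12}. \tag{3}
$$

Expand $g_u$ in the orthonormal basis
$$
\prod_{j\in J}\frac{\mathbf 1[j\in X]-\theta}{\sqrt{\theta(1-\theta)}},\qquad J\subseteq V\setminus\{u\},
$$
and denote its coefficients by $\hat g_u(J)$. Let $\sigma=\sqrt{(1-\theta)/\theta}$, so that $\sigma\le\sigma^2\le8d$. The left side of (3) equals
$$
\tfrac12+\sigma\hat g_u(\{a\})+\sigma\hat g_u(\{a'\})+\sigma^2\hat g_u(\{a,a'\}).
$$
One of the last three terms is at most $-1/36$. Therefore $|\hat g_u(J)|\ge1/(288d)$ for some nonempty $J\subseteq\{a,a'\}$.

The variance of $g_u$ is at most $1/4$. By Parseval's identity, at most $(144d)^2$ nonempty sets $J$ have a coefficient this large. For every $u$, draw an arc from $u$ to one element of each such set. This proves existence.

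To compute a graph, use a variable $y_{ua}\ge0$ for each ordered pair of distinct elements. Require $\sum_a y_{ua}\le(144d)^2$ for each $u$. For each triple contained in a member of $\mathcal H$, require its six variables to sum to at least one. We have just shown that this linear system is feasible. Solve it and keep the arcs with $y_{ua}\ge1/6$. $\Box$

**Theorem 1.** *There is an absolute constant $K$ with the following property. Given a balanced family $\mathcal H$ of sets of size at most $d$, one can compute in polynomial time, for every element $u$, a list $L(u)$ of at most $Kd^8$ members of $\mathcal H$ containing $u$. For every nonempty subset $T$ of a member of $\mathcal H$, there are $u_1,u_2\in T$, possibly equal, and sets $H_1\in L(u_1)$, $H_2\in L(u_2)$ such that*
$$
T\subseteq H_1\cup H_2 .
$$

*Proof:* In the graph of Lemma 1, let $\Gamma(u)$ be the set of elements reachable from $u$ by at most two arcs, including $u$ itself. Then $|\Gamma(u)|=O(d^4)$. For each trace on $\Gamma(u)$ that contains $u$, put one member with that trace in $L(u)$. By (1), $|L(u)|=O(d^8)$.

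Every directed graph has an independent set from which all vertices are reachable by at most two arcs (Chvátal and Lovász 1974). Let $T\subseteq H\in\mathcal H$, and apply this result to the subgraph induced by $T$. By Lemma 1, the independent set has at most two elements $u_1,u_2$. Thus $T\subseteq\Gamma(u_1)\cup\Gamma(u_2)$. Choose $H_j\in L(u_j)$ with the same trace on $\Gamma(u_j)$ as $H$. Then $T\cap\Gamma(u_j)\subseteq H_j$ for $j=1,2$. $\Box$

It matters that $u_1$ and $u_2$ belong to $T$. We will take $T$ to be the elements of a rule that survive a deletion step, so that $u_1$ and $u_2$ have passed all their checks. For large capacities we also need the two covering sets to be disjoint, which the next lemma arranges.

**Lemma 2.** *One can compute in polynomial time, for every $u\in V$, a family of $O(d^{12})$ subsets of $V\setminus\{u\}$, each of size at most $d$, called the tests of $u$. They have the following property for all $X\subseteq V$ and $\tau\ge0$. Say that a test $Q$ fails if $|X\cap Q|>|Q|/2+\tau$. Then every $H\in\mathcal H$ contains at most $|H|/2+2\tau+2$ elements of $X$ that have no failing test.*

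*Proof:* The tests of $u$ are the sets
$$
(H'\cap H)\setminus(H''\cup\{u\}),\qquad H'\in L(u),\quad H\in\mathcal H,\quad H''\in\mathcal H\cup\{\emptyset\}.
$$
For fixed $H'$, a test depends only on the traces of $H$ and $H''$ on $H'$. By (1) there are $O(d^4)$ possibilities, which gives $O(d^{12})$ tests in all.

Let $T$ be the set of elements of $X\cap H$ with no failing test. If $T$ is nonempty, take $u_1,u_2,H_1,H_2$ from Theorem 1. The sets
$$
Q_1=(H_1\cap H)\setminus\{u_1\},\qquad Q_2=(H_2\cap H)\setminus(H_1\cup\{u_2\})
$$
are disjoint subsets of $H$, and $T\subseteq Q_1\cup Q_2\cup\{u_1,u_2\}$. Each $Q_j$ is a test of $u_j$, so neither fails. Hence $|T|\le(|Q_1|+|Q_2|)/2+2\tau+2$. $\Box$

## 4. Approximation Algorithm

The algorithm first makes the objective linear. It then rounds a fractional solution to one with a small denominator, and finally samples from that solution.

**Step 1: Linearization.** This step is the standard parametric argument for ratios (Dinkelbach 1967). Let $\rho$ be the maximum of the revenue ratio over fractional sponsored placements and $x\in\mathcal X$. It is an upper bound on the optimum of **P.0**, and it is computable by linear programming (Charnes and Cooper 1962). Put $v_{it}=(r_i-\rho)w(i,t)$ and consider

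> **P.1** Maximize $v\cdot x$ subject to $x\in\mathcal X$.

Let $Z$ be its value. Since $\mathcal X$ is downward closed, we may keep only the set $E$ of organic pairs with $v_{it}>0$. Any single pair is feasible, so $v_{it}\le Z$ on $E$.

**Lemma 3.** *Let $\alpha\in[0,1]$. From an integer point of $\mathcal X$ of value at least $\alpha Z$, one can compute a feasible sequence with revenue at least $\alpha\rho$.*

*Proof:* Place the sponsored products by a matching of maximum $v$-value among those that place all of them. Call its value $Z_{\mathcal S}$. The polytope of sponsored placements is integral, so the definition of $\rho$ gives $Z_{\mathcal S}+Z=\rho w_0$. Add the given organic placement to obtain $\pi$. Since $r_i\ge0$,
$$
\sum_{(i,t)\in\pi}(r_i-\alpha\rho)w(i,t)\ \ge\ \alpha Z_{\mathcal S}+\alpha Z\ =\ \alpha\rho w_0 .
$$
Here we used $r_i-\alpha\rho\ge\alpha(r_i-\rho)$ for sponsored products and $r_i-\alpha\rho\ge r_i-\rho$ for organic products. Rearranging gives $f(\pi)\ge\alpha\rho$. $\Box$

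If $E$ is empty, Lemma 3 already gives an optimal sequence. We assume from now on that it is not.

**Step 2: Reducing the denominator.**

**Lemma 4.** *Let $M\ge1$ be a power of two. In polynomial time one can compute an integer vector $n$ such that $n/M\in\mathcal X$ and*
$$
v\cdot n/M\ \ge\ \big(1-O(\gamma(MB))\big)Z .
$$

*Proof:* Let $x$ be optimal for **P.1**. Let $\eta$ be a rational number between $C_1\gamma(MB)$ and $2C_1\gamma(MB)$, where the constant $C_1$ is chosen below. If $\eta\ge1$, return $n=0$. Otherwise write $M=2^{h_0}$, let $h_1$ be the least integer with $2^{h_1}\ge MB|E|$, and start from
$$
n=\lfloor 2^{h_1}(1-\eta)x\rfloor .
$$
Then $v\cdot n/2^{h_1}\ge(1-\eta-1/(MB))Z$.

View $n$ as a bipartite multigraph on products and positions. The *load* of a rule is the total degree of its products. We perform rounds $h=h_1,h_1-1,\dots,h_0+1$, and maintain $n/2^h\in\mathcal X$ at the start of round $h$.

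*One round.* Decompose the edges of odd multiplicity into cycles and paths, so that every odd-degree vertex is an end of exactly one path and no other vertex is an end. This is done by removing cycles and then removing maximal paths from the remaining forest. Toss one fair coin for each cycle or path. Add $+1$ and $-1$ alternately along it, with the coin deciding the first sign. The resulting vector $n'$ is even and nonnegative, and $\mathbb E n'=n$. Only odd degrees change, each by one, so all degrees remain at most $2^h$.

Split the odd-degree products into two classes $V_1,V_2$ so that no path has both ends in one class. Let $X_c\subseteq V_c$ be the products whose degree rose. Products in one class use distinct coins, so $X_c$ is a uniformly random subset of $V_c$.

For each class, block and capacity value $b$, consider the traces on that class of the block's rules of capacity $b$. They form a balanced family. Their sizes are at most $d=2^hb$, because each odd-degree product contributes at least one to the load. Apply Lemma 2 to this family and $X_c$, with an integer threshold
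$$
C_2\,d\gamma(d)\le\tau\le 2C_2\,d\gamma(d),
$$
where $C_2$ is a large absolute constant.

For an odd-degree product $i$, let $e(i)$ be the edge at $i$ of the path that ends there. If the degree of $i$ rose and one of its tests fails, subtract $2$ from $n'_{e(i)}$. This entry had risen to a positive even number, so it stays even and nonnegative. The net change in the degree of such a product is $-1$. Finally, divide the vector by two.

*Feasibility.* Fix a rule $H$ of capacity $b$. Let $T_c$ be the set of products in $H\cap X_c$ with no failing test. By Lemma 2, the load of $H$ changes before the division by
$$
\sum_{c=1,2}\big(2|T_c|-|H\cap V_c|\big)\le8\tau+8=O(d\gamma(d)).
$$
So the ratio of the load to its current limit $2^hb$ increases by $O(\gamma(2^hB))$. This ratio starts at no more than $1-\eta$. By (2), its total increase is $O(\gamma(MB))$, which is at most $\eta$ when $C_1$ is large enough. The invariant is therefore maintained for every outcome of the coins.

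*Value.* By Hoeffding's inequality, a test fails with probability at most $\exp(-2\tau^2/d)\le(2pd)^{-2C_2^2}$. Choose $C_2$ so that, for one product, block and capacity value, the expected number of failing tests is at most $1/(pd^2)$. The total number $D_i$ of failing tests of $i$ then satisfies
$$
\mathbb E D_i\le\sum_{b\ge B}(2^hb)^{-2}\le\frac1{2^hB}. \tag{4}
$$
Moreover, $D_i$ does not depend on the coin of $i$. The value before the division is at least
$$
\Phi=v\cdot n'-\sum_i 2v_{e(i)}\,\mathbf 1[\text{the degree of }i\text{ rose}]\,D_i .
$$
The edges $e(i)$ are distinct and have $n_{e(i)}\ge1$. Thus
$$
\mathbb E\Phi\ge\Big(1-\frac1{2^hB}\Big)\,v\cdot n .
$$
After any set of coins is fixed, the conditional expectation of $\Phi$ is computable from polynomially many binomial tail probabilities. We can therefore fix the coins one at a time so that $\Phi\ge\mathbb E\Phi$.

The relative losses over all rounds sum to at most $1/(MB)$. Since $1/(MB)=O(\gamma(MB))$, the lemma follows. $\Box$

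With $M=1$, Lemma 4 produces an integer solution directly. For small capacities we stop at a larger denominator and sample.

**Step 3: Sampling.** Define $s_b=\max\{1,\lfloor b/2\rfloor\}$, and note that $b\le3s_b$.

**Lemma 5.** *In polynomial time one can compute a matching of organic products to organic positions that has value*
$$
\Omega\big((p\ln^8 2p)^{-1/s_B}\big)\,Z
$$
*and contains at most $2s_{b_H}$ products of every rule $H$.*

*Proof:* Choose a power of two $M=\Theta(\ln 2p)$, with a constant large enough that Lemma 4 gives $v\cdot n/M\ge Z/2$. Let $U$ contain $n_{it}$ copies of each pair $(i,t)$. Replace every rule by the set of copies whose product belongs to it. Each block remains balanced, and a rule of capacity $b$ now has size at most $Mb$. For each block and capacity value $b$, compute the lists of Theorem 1 with $d=Mb$.

Let $c\le1/8$ be a small absolute constant. Choose a rational $\lambda$ with
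$$
\tfrac c2\,(pM^8)^{-1/s_B}\le\lambda\le c\,(pM^8)^{-1/s_B},
$$
and sample each copy independently with probability $\lambda/M$. For $u\in U$, let $D_u$ be the total number of the following obstacles:

- other sampled copies with the same product or position as $u$;
- sets in a list of $u$ that contain at least $s_b$ other sampled copies, where $b$ is the capacity value of that list.

Keep a sampled copy $u$ if $D_u=0$. The kept copies form a matching. Apply Theorem 1 to the kept copies in a rule of capacity $b$. They are covered by two sets from lists of kept copies, and each of these sets contains at most $s_b$ sampled copies. So the rule contains at most $2s_b$ kept copies.

A listed set is an obstacle with probability at most
$$
\binom{Mb}{s_b}\Big(\frac\lambda M\Big)^{s_b}\le(9\lambda)^{s_b}\le\frac{(9c)^{s_b}}{pM^8},
$$
where the last step uses $s_b\ge s_B$. Summing over blocks, capacities and lists gives
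$$
\mathbb E D_u\le2\lambda+K\sum_{b\ge1}b^8(9c)^{s_b}\le\frac12 \tag{5}
$$
when $c$ is small enough.

The kept value is at least $\sum_u v_u\,\mathbf 1[u\text{ is sampled}]\,(1-D_u)$. Since $D_u$ is independent of whether $u$ is sampled, this sum has expectation at least $\lambda Z/4$. Its conditional expectations are again computable from binomial tails, so the sample can be chosen deterministically. $\Box$

**Putting it all together.** If $B\ge2$, then $2s_b\le b$ for every capacity $b$, and the matching from Lemma 5 is feasible.

If $B=1$, only rules of capacity one can be violated, and each contains at most two chosen products. Within one block, the violating pairs form a bipartite graph, by balancedness. Two-color the chosen products accordingly and keep the more valuable color class. Doing this for each block in turn gives a feasible matching and retains at least a $2^{-p}$ fraction of the value.

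We now apply Lemma 3 to this matching and to the one given by Lemma 4 with $M=1$, and return the better sequence. This proves our main result.

**Theorem 2.** *Suppose the rules of* **P.0** *form $p$ balanced blocks and have integer capacities at least $B$. There is a deterministic polynomial-time algorithm with approximation ratio*

1. $\Omega\big(2^{-p}/(p\ln^8 2p)\big)$ *if $B=1$;*
2. $\Omega\big((p\ln^8 2p)^{-1/\lfloor B/2\rfloor}\big)$ *if $B\ge2$;*
3. $1-O\big(\sqrt{\ln(2pB)/B}\big)$ *for every $B$.*

*The hidden constants are absolute, and the guarantees hold relative to the fractional optimum $\rho$.*

Giving each product a private position in **P.1** yields the same guarantees for any 0/1 packing program with a linear objective whose rows form $p$ balanced blocks with integer capacities at least $B$.

## 5. Hardness of Approximation

We use the following result of Håstad (1999), as derandomized by Zuckerman (2007). For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta}$ from those with independence number at most $N^{\delta}$.

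The use of cliques as rules below follows Chekuri and Khanna (2004). The additional idea is to pair cliques from different copies of the graph, which halves the effective capacity.

**Theorem 3.** *Fix $B\ge1$ and $\epsilon\in(0,1)$, and let $p$ be part of the input. Unless P = NP, no polynomial-time algorithm for* **P.0** *has ratio $\Omega(2^{-(1-\epsilon)p})$ when $B=1$, or ratio $\Omega(p^{-(1-\epsilon)/\lfloor B/2\rfloor})$ when $B\ge2$. This holds even with totally unimodular blocks, no sponsored products and no position effects.*

*Proof:* Take all revenues and product weights equal to one, and let $w_0=k=|\mathcal O|$. Displaying $A$ earns $|A|/(k+|A|)$, which lies between $|A|/(2k)$ and $|A|/k$. Up to a factor of two, the problem is to find a largest set in $\mathcal I$. Let $G$ be a graph on $N$ vertices.

*Case 1: $B=1$.* The products are the vertices, labeled by distinct strings of $p=\lceil\log_2N\rceil$ bits. Each edge is a rule of capacity one. Assign it to the block of the first bit on which its ends differ. Every block is a bipartite graph, and so is totally unimodular. The feasible sets are the independent sets of $G$. A ratio $\Omega(2^{-(1-\epsilon)p})=\Omega(N^{-(1-\epsilon)})$ would decide the gap problem for $\delta<\epsilon/2$.

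*Case 2: $B\ge2$.* Put $s=\lfloor B/2\rfloor$. A clique of size $s+1$ meets at most $q=(s+1)N^s$ such cliques, including itself. We can thus partition these cliques greedily into $q$ classes, each consisting of disjoint cliques.

Let $\ell=\lceil\log_2(qN)\rceil$. The products are the vertices of $2^\ell$ copies of $G$, indexed by strings of $\ell$ bits. Create one block for each class and each bit. In that block, a copy of a clique from the class is *left* or *right* according to that bit of its index. The rules are all unions of one left clique and one right clique, each with capacity $B$. The instance has polynomial size, and $p=q\ell=O(N^s\log N)$.

Each block is totally unimodular. Its cliques are disjoint, so any set of products can be signed with sum $0$ or $1$ on every left clique and sum $0$ or $-1$ on every right clique. This verifies the criterion of Ghouila-Houri.

If $G$ has an independent set of size at least $N^{1-\delta}$, choose it in every copy. Each rule then contains at most $2\le B$ chosen products. The optimum is at least $2^\ell N^{1-\delta}$.

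Now suppose the independence number is at most $N^\delta$, and let $A$ be feasible. For each class, $A$ contains a whole clique of that class in at most one copy. Otherwise two such copies differ in some bit, and $A$ contains all $2s+2>B$ products of a rule. So at most $q$ copies contain a chosen clique of size $s+1$, and together they contribute at most $qN\le2^\ell$ products. Every other copy contributes at most $(N^\delta+1)^s$ products, by the Ramsey bound $R(s+1,a+1)\le\binom{a+s}{s}\le(a+1)^s$.

The two optima differ by a factor $\Omega(N^{1-(s+1)\delta})$, whereas $p^{(1-\epsilon)/s}=O(N^{1-\epsilon}\log N)$. Taking $\delta<\epsilon/(s+1)$ completes the proof. $\Box$

The restriction to packing rules also matters. A precedence rule says that one product may be displayed only if another is. Such rules form a totally unimodular system, but they are not downward closed.

**Proposition 1.** *If $\mathcal I$ is instead defined by precedence rules, then for every fixed $\epsilon\in(0,1/2)$ it is NP-hard to approximate* **P.0** *with ratio $k^{-1/2+\epsilon}$.*

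*Proof:* Given an $N$-vertex graph, create one organic position for each vertex and each edge, so $k\le N^2$. Set $w_0=N$. Each vertex $u$ is a product with revenue one and weight one in every position. For each edge $e$ at $u$, product $u$ requires a companion $(u,e)$. The companion has revenue zero, weight zero in position $e$, and weight $N^2$ elsewhere.

If any companion is displayed outside its own position, the revenue is at most $1/(N+1)$. Otherwise the displayed vertices are independent. Conversely, every independent set can be displayed with all its companions in their own positions. The optimum is therefore $a/(N+a)$, where $a$ is the independence number. The stated ratio would estimate $a$ within a factor $2N^{1-2\epsilon}$. $\Box$

## 6. Extension: Submodular Objectives

Under any random utility model without position effects, the probability that a customer buys something is a monotone submodular function of the organic assortment. Our rounding extends to such objectives. The reason is that sampling more elements can only create more failing tests and obstacles, so the correlation argument of Bansal et al. (2012) and Chekuri et al. (2014) applies.

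**Theorem 4.** *Let $\mathcal I$ be as in Theorem 2, and let $g:2^{\mathcal O}\to\mathbb R_{\ge0}$ be monotone, submodular and given by a value oracle. There is a randomized polynomial-time algorithm for $\max_{A\in\mathcal I}g(A)$ that attains ratios 1 and 2 of Theorem 2 in expectation. For every fixed $\delta>0$, it also attains $1-1/e-\delta-O(\gamma(B))$.*

*Proof:* We may assume $g(\emptyset)=0$ and $\delta\le1/10$. Let $F$ be the multilinear extension of $g$. Continuous greedy finds a vector $x\in[0,1]^{\mathcal O}$ that satisfies the rules and has $\mathbb EF(x)\ge(1-1/e-\delta)\mathrm{OPT}$ (Calinescu et al. 2011). Give each product a private position, and run Steps 2 and 3 from $x$ with random coins.

The function $F$ is concave along nonnegative directions, and its partial derivatives are at most $\max_i g(\{i\})\le\mathrm{OPT}$. So the initial scaling and truncation lose $O(\gamma(MB))\mathrm{OPT}$.

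In each round, every path is a single edge, and the products use independent coins. Let $x$, $x'$ and $x''$ be the normalized vectors before the coins, after the coins and after the subtractions. Multilinearity gives $\mathbb EF(x')=F(x)$. Put
$$
m_i=\partial_iF(x'_1,\dots,x'_{i-1},0,\dots,0)\ge0,
$$
and set $D_i=0$ for products of even degree. Then $F(x')=\sum_i x_i'm_i$. Since $x''\le x'$, submodularity gives
$$
F(x'')\ge\sum_i x''_im_i\ge\sum_i x'_i\,m_i\,\mathbf 1[D_i=0].
$$
Both $m_i$ and $\mathbf 1[D_i=0]$ are nonincreasing functions of the other coordinates of $x'$, and neither depends on $x'_i$. Harris's inequality and (4) yield $\mathbb EF(x'')\ge(1-1/(2^hB))F(x)$. Step 2 therefore ends with
$$
\mathbb EF(n/M)\ge\big(1-1/e-\delta-O(\gamma(MB))\big)\mathrm{OPT}.
$$
Taking $M=1$ proves the last claim. For a large enough $M=\Theta(\ln2p)$, the right side is $\Omega(\mathrm{OPT})$.

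In Step 3, some copy of product $i$ is sampled with probability $1-(1-\lambda/M)^{n_i}\ge\lambda n_i/(2M)$. The sample thus has expected value at least $(\lambda/2)F(n/M)$. Order the copies, and let $m_u$ be the marginal value of $u$ over the earlier sampled copies. The kept copies have value at least the sum of their $m_u$. Both $m_u$ and $\mathbf 1[D_u=0]$ are nonincreasing in the rest of the sample. By Harris's inequality and (5), at least half of the expected value is kept.

Finally, when $B=1$, keeping the better color class in a block retains half the value, because $g$ is subadditive. $\Box$

## 7. Conclusion

For balanced packing rules, sponsored assortment planning with arbitrary position effects has guarantees that depend only on the number of blocks and the smallest capacity. For every fixed smallest capacity, we determined the dependence on the number of blocks up to lower-order terms in the exponent. We have not shown that the convergence rate for large capacities is optimal, and our results do not cover rules in which products have unequal sizes. Reducing the list size in Theorem 1 would improve the logarithmic factors directly.

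## Appendix

The next lemma is a coupling form of the argument behind the inequality of van den Berg and Kesten (1985). We give an explicit construction.

**Lemma 6.** *Let $Y$ be a $\theta$-random subset of a finite set $V$. Let $(Y^+,Y^-)$ be any partition of $Y$, possibly random and depending on all of $Y$. On an extension of the probability space there are independent $\theta$-random sets $X,X'$ such that $Y^+\subseteq X$ and $Y^-\subseteq X'$.*

*Proof:* Write $V=\{1,\dots,m\}$ and identify sets with their indicator vectors. We construct $(X_t,X'_t)$ for $t=1,\dots,m$. Before step $t$, we maintain that
$$
X_1,\dots,X_{t-1},\quad X'_1,\dots,X'_{t-1},\quad Y_t,\dots,Y_m
$$
are independent Bernoulli variables with mean $\theta$. This holds for $t=1$.

Let $W$ consist of all these variables except $Y_t$. Put
$$
a=\Pr[t\in Y^+\mid W],\qquad a'=\Pr[t\in Y^-\mid W].
$$
Since $Y_t$ is independent of $W$, we have $a+a'=\theta$. Using fresh randomness, proceed as follows.

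- If $t\in Y^+$, set $X_t=1$, and set $X'_t=1$ with probability $\theta$.
- If $t\in Y^-$, set $X'_t=1$, and set $X_t=1$ with probability $\theta$.
- If $t\notin Y$, set $(X_t,X'_t)$ to $(1,0)$, $(0,1)$ or $(0,0)$, with probabilities $a'$, $a$ and $1-\theta$ respectively.

Given $W$, the outcome $(1,1)$ has probability $(a+a')\theta=\theta^2$. The outcome $(1,0)$ has probability $a(1-\theta)+(1-\theta)a'=\theta(1-\theta)$, and so does $(0,1)$. Hence $X_t$ and $X'_t$ are independent Bernoulli variables with mean $\theta$, jointly independent of $W$. This is the invariant for step $t+1$.

After step $m$, the sets $X$ and $X'$ are independent and $\theta$-random. Both inclusions hold by construction. $\Box$
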